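# Limits of borrowing strength among positively correlated extreme value indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In small area estimation of extreme value indices (EVIs), the log-EVIs of $J$ areas are modeled as a common mean $\mu$ plus Gaussian random effects with correlation matrix $D$. This study determines how much information about $\mu$ a nonnegative stationary spatial correlation can provide. The exponential and tail dependence designs used in practice never make $J$ areas worth more than $J$ independent ones. For three areas, no nonnegative stationary correlation does. From four areas on, however, the effective number of areas $\mathbf 1^\top D^{-1}\mathbf 1$ is unbounded. With $k$ exceedances per area and $J,k\to\infty$, the largest Fisher information is equivalent to $Jk$, its value without random effects, if and only if $\log k=o(J)$. We give matching bounds for the relative loss. We also construct a positive isotropic correlation function on the plane for which the effective number of areas on a unit grid grows faster than any power of $J$.

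## 1 Introduction

The peak-over-threshold method uses few observations from each area, so area-wise estimators of the EVI, such as that of Hill (1975), are noisy. Momoki and Yoshida (2026), hereafter MY, link the areas through correlated random effects. Their asymptotic theory assigns to the estimator of $\mu$ the variance $\sigma^2/N(D)$, where
$$N(D):=\mathbf 1^\top D^{-1}\mathbf 1 .$$
Their remark (R2) describes independence, with rate $\sqrt J$, as the slowest case, and suggests that strong correlation raises the rate to $J$. All their designs of $D$ have nonnegative entries. This leads to the question studied here: *how precisely can $\mu$ be estimated under the most favorable positive spatial correlation?*

In spatial statistics, $N(D)$ is called the effective sample size (Vallejos and Osorio 2014). It is usually regarded as lying between $1$ and $J$ (e.g., Cuevas-Pacheco and Acosta 2026), which is the opposite of (R2). For the exponential design it is the magnitude of the set of sites (Leinster 2013).

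The closest earlier work comes from numerical integration. Hinrichs and Vybíral (2011, Conjecture 2) conjectured, in an equivalent form, that $N(D)\le J$ for every nonnegative stationary correlation function. Vybíral (2020) proved this for squares of correlation functions, and Vybíral (2026) refuted the general conjecture with an explicit example. It is therefore known that $N(D)>J$ can occur. To our knowledge, the smallest such $J$ and the possible size of the excess have not been determined. Nor has it been asked whether the excess survives the sampling noise that motivates small area estimation.

This article settles these three points. Section 2 expresses the Fisher information for $\mu$ through a quadratic program. Section 3 states the main results. Section 4 returns to the designs and the rainfall analysis of MY, and Section 5 discusses what remains open. The proofs of Proposition 1 and the theorems are in the Appendix.

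## 2 Information in the Mixed Effects Model

### 2.1 Model

The EVI of area $j\in\{1,\dots,J\}$ is
$$\gamma_j=\exp(\mu+V_j),\qquad V\sim N_J(0,\sigma^2D),$$
where $\sigma^2>0$ and the nonsingular correlation matrix $D$ are known. Each area supplies $k$ exceedances of a threshold $\omega_j$. Given $V$, they are independent with $P(Y_{ij}>y\mid V)=(y/\omega_j)^{-1/\gamma_j}$ for $y>\omega_j$. This is the model behind the likelihood and the simulation study of MY.

The log-Hill estimators are sufficient for $\mu$. They satisfy
$$X_j:=\log\hat\gamma_j^{\rm H}=\mu+V_j+\log G_j,\tag{1}$$
where the $G_j$ are independent of each other and of $V$, and are gamma distributed with shape and rate $k$. With $\psi$ the digamma function, $\log G_j$ has mean $\psi(k)-\log k$ and variance $\psi'(k)\in(k^{-1},k^{-1}+k^{-2})$.

### 2.2 Fisher information and the effective number of areas

Let $I_k(D)$ be the Fisher information for $\mu$. Put $\mathcal A:=\{a\in\mathbb R^J:\mathbf 1^\top a=1\}$ and
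$$M(D,\tau):=\min_{a\in\mathcal A}\left\{\sigma^2a^\top Da+\tau|a|^2\right\}=\frac1{\mathbf 1^\top(\sigma^2D+\tau I_J)^{-1}\mathbf 1},$$
where $I_J$ is the identity matrix. In particular, $1/N(D)=\min_{a\in\mathcal A}a^\top Da$.

**Proposition 1.** *We have*
$$\frac1{M(D,\psi'(k))}\le I_k(D)\le\frac1{M(D,1/k)}\le\min\left\{Jk,\ \frac{N(D)}{\sigma^2}\right\}.$$
*For the minimizing $a$, the unbiased estimator $a^\top X-\psi(k)+\log k$ has variance $M(D,\psi'(k))$.*

**Remark 1.** For fixed $D$, $I_k(D)\to N(D)/\sigma^2$ as $k\to\infty$. Independent areas give $I_k\le J/\sigma^2$ however large $k$ is. The ceiling $Jk$ is the information that would be available if there were no random effects.

## 3 Extremal Theory

### 3.1 Conditions

The areas are located at distinct sites $s_1,\dots,s_J\in\mathbb R^d$, where $d\ge1$ is arbitrary. We use two conditions.

- **(C1)** $D$ is nonsingular and $D_{jj'}=f(s_j-s_{j'})$ for a continuous positive definite function $f:\mathbb R^d\to[0,1]$ with $f(0)=1$.
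- **(C2)** The vectors $s_2-s_1,\dots,s_J-s_1$ are linearly independent over $\mathbb Q$.

Condition (C1) says that the correlation is stationary and nonnegative. Without nonnegativity, two antithetic areas already make $N(D)$ arbitrarily large. Condition (C2) holds for Lebesgue-almost every configuration of sites. For given sites, let $I^*(J,k)$ be the supremum of $I_k(D)$ over all $D$ satisfying (C1).

### 3.2 Extremal properties

We begin with the limit of many exceedances.

**Theorem 1.**

1. *If $J\le3$, then $N(D)\le J$ under (C1).*
2. *If $J\ge4$ and (C2) holds, then for every $K>1$ there is a matrix $D$ satisfying (C1) such that $N(D)>K$ and all entries of $D$ exceed $1-1/K$.*

Thus the Hinrichs–Vybíral conjecture is true up to three points. From four points on, no bound depending only on $J$ can replace it. The next theorem, which is the main result, accounts for the sampling noise.

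**Theorem 2.** *Suppose that $J\ge2$ and (C2) holds. Put*
$$L:=\log(Jk),\qquad \delta:=\sqrt{\frac{L}{J\log(J/L)}}.$$
*There are constants $c_0,c_1,c_2>0$, depending only on $\sigma^2$, such that whenever $L\le c_0J$,*
$$c_1\delta\ \le\ 1-\frac{I^*(J,k)}{Jk}\ \le\ c_2\delta+\frac1k.\tag{2}$$
*Moreover, as $J\to\infty$ and $k\to\infty$,*
$$\frac{I^*(J,k)}{Jk}\to1\quad\text{if and only if}\quad\frac{\log k}{J}\to0.$$

**Remark 2.** Every area carries a random effect of variance $\sigma^2$, and no two effects are negatively correlated. Nevertheless, a weighted average of log-Hill estimators can be asymptotically as precise as if the effects were absent. For $k\ge\sqrt J$, the two sides of (2) have the same order. If $k$ is also polynomial in $J$, the relative loss has exact order $J^{-1/2}$. The left inequality does not require (C2).

**Remark 3.** MY assume $k/J\to0$. Then $I_k(D)\le Jk=o(J^2)$, so no unbiased estimator has the rate $J$ suggested in (R2). By Theorem 2, every rate $o(J)$ is attained for suitable $k=o(J)$ and suitable positive correlations.

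The correlation functions constructed for Theorems 1 and 2 are smooth, strictly positive, and vanish at infinity, but they depend on the sites. The last theorem uses a single isotropic function. Let $\Omega$ be the Bessel function of the first kind of order zero, and define
$$f_*(h):=\sum_{l=1}^\infty2^{-l}\,\Omega(100^{-l}|h|),\qquad h\in\mathbb R^2.$$
Let $S_n:=\{s\in\mathbb Z^2:\|s\|_1\le n\}$, which has $2n^2+2n+1$ points.

**Theorem 3.** *The function $f_*$ is a strictly positive, strictly positive definite correlation function that vanishes at infinity. For every $m\ge1$, it gives*

1. *$N(D)>2^m$ on the sites $\varepsilon S_m$, for all sufficiently small $\varepsilon>0$;*
2. *$N(D)\ge2^{m-2}$ on the sites $S_{m^2}$.*

**Remark 4.** These bounds grow like $\exp(cJ^{1/2})$ on fine grids and $\exp(cJ^{1/4})$ on the unit grid. A gain remains for finite $k$. Indeed, $1/M$ is additive over diagonal blocks, and distant copies of a cluster are nearly uncorrelated. Hence for every $K$ there is a fixed $k$ such that $f_*$ gives $I_k(D)\ge KJ$ on arbitrarily large networks.

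## 4 Design of the Correlation Matrix and the Rainfall Application

MY propose three designs. For the first two, known inequalities exclude any gain over independence.

**(D1) Exponential correlation.** Vybíral (2020, Corollary 2) proved that $A\circ A-J^{-1}\mathbf 1\mathbf 1^\top$ is positive semidefinite for every correlation matrix $A$, where $\circ$ is the entrywise product. Gaussian correlation matrices have the form $A\circ A$, and the inequality is preserved by mixing. Hence $N(D)\le J$ for all scale mixtures of Gaussian correlations, including the exponential and Matérn families.

**(D2) Tail dependence.** At level $p$ we have $D_{jj'}=\nu(A_j\cap A_{j'})$. Here $A_j$ is the exceedance event of area $j$, and $\nu$ is the true or empirical distribution divided by $1-p$, so that $\nu(A_j)=1$. For $a\in\mathcal A$, the Cauchy–Schwarz inequality gives
$$1=\Big(\int\sum_ja_j1_{A_j}\,d\nu\Big)^2\le\nu\Big(\bigcup_jA_j\Big)\,a^\top Da .$$
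This is the bound of Gallot (1966) and Kounias (1968). It yields
$$N(D)\le\min\{J,\ 1/(1-p)\},\tag{3}$$
and the bound $J$ persists as $p\uparrow1$.

**(D3) Setting small entries to zero.** Take (D1) at three equally spaced collinear sites with neighbor correlation $\rho$, and delete the entry $\rho^2$. Then $N(D)=(3-4\rho)/(1-2\rho^2)$, which diverges as $\rho\uparrow2^{-1/2}$. By Theorem 1, for $\rho>2/3$ this matrix does not come from any nonnegative stationary correlation. The apparent precision is created by the thresholding.

For Japanese rainfall, MY use (D2) with $p=0.95$. With complete records, (3) would give $N(D)\le20$ for any number of stations. They report $\hat\sigma^2=0.0284$ and a 95% margin of $0.1023$ for $\hat\mu$. These values correspond to $N(D)=1.96^2\times0.0284/0.1023^2\approx10.4$. For estimating $\mu$, the 1138 stations are thus worth about ten independent ones.

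## 5 Discussion

The standard designs reverse the ordering suggested in (R2), but positivity and stationarity are not the reason. Under those two assumptions alone, four areas can be worth arbitrarily many. In a large network the random effects can be canceled almost completely, unless $k$ is exponential in $J$.

The extremal correlations are not monotone in distance, and we do not propose them for data analysis. Two questions remain open. We have no upper bound matching Theorem 3 for isotropic correlations. We also do not know whether $N(D)=O(J)$ for every nonnegative isotropic correlation on the plane that decreases with distance.

## Appendix

### A.1 Proof of Proposition 1

By (1), the estimator $a^\top X-\psi(k)+\log k$ is unbiased with variance $\sigma^2a^\top Da+\psi'(k)|a|^2$. The Cramér–Rao inequality gives the first bound.

The second bound follows the argument of Stam (1959). The density of $\log G_j$ is proportional to $\exp\{k(x-e^x)\}$, and its Fisher information for location is $k$. Put $w=(\sigma^2D+I_J/k)^{-1}\mathbf 1$, so that $\mathbf 1=\sigma^2Dw+w/k$. Then $X$ is the sum of the independent vectors
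$$V+\mu\sigma^2Dw\qquad\text{and}\qquad(\log G_j)_j+\mu w/k.$$
This pair has information $\sigma^2w^\top Dw+|w|^2/k=\mathbf 1^\top w$, and passing to the sum cannot increase information.

The last bound follows from $|a|^2\ge1/J$ and $a^\top Da\ge1/N(D)$ on $\mathcal A$. ∎

### A.2 Two lemmas

Let $z=(z_1,\dots,z_J)$ be a random vector of complex numbers of modulus one, and write $z^n=\prod_jz_j^{n_j}$. We call $z$ *admissible* if $Ez^n$ is real and nonnegative for every $n\in\mathbb Z^J$.

Under (C1), Bochner's theorem gives $f(h)=Ee^{\mathrm i\xi\cdot h}$ for a random vector $\xi$. Then $z_j=e^{\mathrm i\xi\cdot s_j}$ is admissible, and
$$a^\top Da=E|P|^2,\qquad P:=\sum_ja_jz_j.\tag{4}$$
The first lemma is an approximate converse.

**Lemma 1.** *Suppose that (C2) holds and $z$ is admissible. Then $[Ez_j\bar z_{j'}]$ is a limit of matrices satisfying (C1), generated by smooth, strictly positive functions that vanish at infinity.*

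*Proof.* Let $H=\{n\in\mathbb Z^J:\sum_jn_j=0\}$ and $s(n)=\sum_jn_js_j$. By (C2), $s$ is injective on $H$. For a finite nonempty set $B\subset H$ and $\eta>0$, put
$$g(h)=\sum_{n,n'\in B}Ez^{n-n'}\exp\left\{-|h-s(n-n')|^2/\eta^2\right\}.$$
This function is even, smooth and strictly positive, and it vanishes at infinity. Its Fourier transform is a positive Gaussian times
$$E\Big|\sum_{n\in B}z^ne^{-\mathrm i\xi\cdot s(n)}\Big|^2 .$$
The latter is a nonnegative trigonometric polynomial in $\xi$ with constant term $|B|$, so it is positive almost everywhere. Hence $f=g/g(0)$ is a strictly positive definite correlation function.

Let $e_j$ be the coordinate vectors of $\mathbb Z^J$. As $\eta\to0$, injectivity gives
$$f(s_j-s_{j'})\to Ez_j\bar z_{j'}\cdot\frac{|B\cap(B+e_j-e_{j'})|}{|B|}.$$
The ratio tends to one when $B$ runs through growing cubes of the lattice $H\cong\mathbb Z^{J-1}$. ∎

The second lemma shows that a small variance requires negative weights. It uses the tensor power device of Welch (1974).

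**Lemma 2.** *Suppose that (C1) holds. Let $a\in\mathcal A$ and $t=\sum_j\max\{-a_j,0\}$. For every integer $r\ge1$,*
$$(a^\top Da)^{1/2}\ge\binom{J+r-1}{r}^{-1/2}-t^r .$$

*Proof.* The positive weights sum to $1+t$. Put
$$U=\frac1{1+t}\Big|\sum_{a_j>0}a_jz_j\Big|\in[0,1],\qquad u=\frac t{1+t}.$$
The triangle inequality gives $|P|\ge(1+t)U-t=(U-u)/(1-u)$. If $U\ge u$, convexity of $x\mapsto x^r$ gives $U^r-u^r\le(U-u)/(1-u)$. Hence $U^r\le|P|+t^r$ in all cases.

Next, $U^r=|\sum_\alpha c_\alpha z^\alpha|$, where $\alpha$ runs over the $\binom{J+r-1}r$ multi-indices of degree $r$, and the $c_\alpha$ are nonnegative and sum to one. By admissibility,
$$EU^{2r}=\sum_{\alpha,\alpha'}c_\alpha c_{\alpha'}Ez^{\alpha-\alpha'}\ge\sum_\alpha c_\alpha^2\ge\binom{J+r-1}r^{-1}.$$
Minkowski's inequality and (4) complete the proof. ∎

### A.3 Proof of Theorem 1

**Part 1.** We show that $E|P|^2\ge1/J$ for every $a\in\mathcal A$. If no weight is negative, admissibility gives $E|P|^2\ge|a|^2\ge1/J$. If exactly one weight is positive, the triangle inequality gives $|P|\ge1$.

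After relabeling, the remaining case is $a=(a_1,a_2,-c)$ with $a_1,a_2,c>0$ and $a_1+a_2=1+c$. Put $R=|a_1z_1+a_2z_2|\le1+c$ and $z_1\bar z_2=e^{\mathrm i\phi}$. Then
$$R^2-c^2=2a_1a_2(\cos\phi-\theta),\qquad\theta:=\frac{c^2-a_1^2-a_2^2}{2a_1a_2}.$$
Since $2a_1a_2(1-\theta)=1+2c$, we have $\theta<1$ and
$$|P|\ge|R-c|\ge\frac{|R^2-c^2|}{1+2c}=\frac{|\cos\phi-\theta|}{1-\theta}.$$

If $0<\theta<1$, put $\theta'=2\theta^2-1$. Then
$$\frac{|\cos2\phi-\theta'|}{1-\theta'}=\frac{|\cos\phi-\theta|}{1-\theta}\cdot\frac{|\cos\phi+\theta|}{1+\theta}\le\frac{|\cos\phi-\theta|}{1-\theta}.$$
This step doubles $\arccos\theta$. After finitely many steps, possibly none, we obtain an integer $n\ge1$ and a constant $b\ge0$ with
$$|P|\ge\frac{|\cos n\phi+b|}{1+b}.$$
The right side is the modulus of a convex combination of $e^{\mathrm in\phi}$, $e^{-\mathrm in\phi}$ and $1$. By admissibility, all cross terms in its second moment are nonnegative. The second moment is therefore at least the sum of the three squared weights, which is at least $1/3$.

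**Part 2.** We use an estimate that Bardestani and Mallahi-Karai (2017, Lemma 3.5) proved to bound Borel chromatic numbers. For all $T>0$ and $h\in\mathbb R^2$,
$$\int_{-T}^T\cos(h_1e^t+h_2e^{-t})\,dt\ge-16\sqrt{2/\pi}>-13.\tag{5}$$

Let $\xi=0$ with probability $13/(13+2T)$. Otherwise let $\xi=\pm(e^W,e^{-W})$, where $W$ is uniform on $[-T,T]$ and the sign is independent and fair. By (5), $Ee^{\mathrm i\xi\cdot h}>0$ for every $h$.

Index four areas by $(u,v)\in\{-1,1\}^2$, and put
$$z_{uv}=e^{\mathrm i\varepsilon(u\xi_1+v\xi_2)},\qquad a_{uv}=\frac14\Big(1+\frac{uv}{\varepsilon^2}\Big).$$
Give every further area the variable $z_{11}$ and weight zero. Then $z$ is admissible, $a\in\mathcal A$, and
$$P=\cos\varepsilon\xi_1\cos\varepsilon\xi_2-\varepsilon^{-2}\sin\varepsilon\xi_1\sin\varepsilon\xi_2 .$$
As $\varepsilon\to0$, $P\to1-\xi_1\xi_2$ uniformly on the compact support of $\xi$. The limit vanishes unless $\xi=0$. Therefore $E|P|^2\to13/(13+2T)$, while $Ez_j\bar z_{j'}\to1$ for all $j,j'$.

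Choose $T$ large and then $\varepsilon$ small, so that $E|P|^2<1/K$ and all $Ez_j\bar z_{j'}>1-1/K$. By Lemma 1, both strict inequalities hold for some $D$ satisfying (C1). Then $N(D)\ge1/(a^\top Da)>K$. ∎

### A.4 Proof of Theorem 2

Put $\lambda=\log(J/L)$, so that $\delta^2=L/(J\lambda)$. Since $\log J\le L\le c_0J$, a small $c_0$ makes $J$ and $\lambda$ large and $\delta$ small. We use this without further comment. Also $\lambda\le\log J\le L$, so $\delta\ge J^{-1/2}$.

**Step 1: the left inequality in (2).** This step allows any real $k\ge1$. We claim that under (C1), for every $a\in\mathcal A$,
$$Jk\sigma^2a^\top Da+J|a|^2\ge1+\min\{\delta/3,\ \sigma^2/4\}.\tag{6}$$
With $t$ as in Lemma 2, we have $J|a|^2\ge\|a\|_1^2=(1+2t)^2$. This proves (6) when $t\ge\delta/12$.

Suppose that $t<\delta/12$. Let $r=\max\{1,\lfloor L/(3\lambda)\rfloor\}$, so that $L/(6\lambda)\le r\le J$, and let
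$$B_r=\binom{J+r-1}r\le(2eJ/r)^r.$$
If $r=1$, then $B_r=J\le Jk$. If $r\ge2$, then $r\le L/(3\lambda)$ and $2eJ/r\le12e\lambda e^\lambda\le e^{3\lambda}$, so again $B_r\le e^L=Jk$.

Furthermore, $Jt^2/r\le1/24$, and hence
$$t^{2r}B_r\le(2eJt^2/r)^r\le(e/12)^r\le1/4 .$$
Lemma 2 now gives $a^\top Da\ge1/(4B_r)\ge1/(4Jk)$. Together with $J|a|^2\ge1$, this proves (6).

The minimum over $\mathcal A$ of the left side of (6) is $JkM(D,1/k)$. Proposition 1 then gives the left inequality in (2).

**Step 2: a sign vector with almost nonnegative moments.** Put
$$q=\lceil10L/\lambda\rceil,\qquad m'=\lceil\sqrt{qJ}\,\rceil,\qquad m=J-m'.$$
Then $q\le11\delta^2J$, $1\le m'\le5\delta J$, and $m\ge J/2$.

The interval $[\sqrt{4qm},\sqrt{5qm}]$ has length at least four, so it contains an integer $b\equiv m\pmod4$. With $\beta=b/m$ we have
$$4q\le\beta^2m\le5q,\qquad\beta\le11\delta .$$
Let $\zeta$ be uniform on the vectors in $\{-1,1\}^m$ with coordinate sum $b$. Such vectors have exactly $x=(m-b)/2$ negative coordinates, and $x$ is even.

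Put $\kappa_r=E\zeta_1\cdots\zeta_r$. These are normalized Krawtchouk polynomials, familiar from the method of Delsarte (1973). We show that
$$\kappa_r\ge-\epsilon\quad(0\le r\le m),\qquad\text{where }\epsilon:=(Jk)^{-2}.\tag{7}$$

Multiplying $\zeta_1\cdots\zeta_r$ by $\sum_j\zeta_j=\beta m$ and taking expectations gives
$$\beta m\kappa_r=r\kappa_{r-1}+(m-r)\kappa_{r+1},\qquad\kappa_0=1,\quad\kappa_1=\beta .$$
If $1\le r\le q$ and $\kappa_r\ge\beta\kappa_{r-1}/2>0$, then
$$(m-r)\kappa_{r+1}\ge(\beta m-2r/\beta)\kappa_r\ge\beta m\kappa_r/2 .$$
By induction, $\kappa_r>0$ for $r\le q$. Since $x$ is even, $\prod_j\zeta_j=1$, so $\kappa_{m-r}=\kappa_r$. Thus $\kappa_r>0$ for $r\ge m-q$ as well.

For the remaining $r$, we use Parseval's identity on $\{-1,1\}^m$:
$$\sum_{r=0}^m\binom mr\kappa_r^2=2^m\Big/\binom mx\le(m+1)e^{\beta^2m}\le Je^{5q}.$$
The first inequality is the entropy bound for binomial coefficients. It uses that the Kullback–Leibler divergence of Bernoulli$((1-\beta)/2)$ from Bernoulli$(1/2)$ is at most $\beta^2$.

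For $q<r<m-q$ we have $\binom mr\ge(m/q)^q\ge\{J/(2q)\}^q$. Moreover, $2e^5q/J\le22e^5e^{-\lambda}/\lambda\le e^{-\lambda/2}$. Therefore
$$\kappa_r^2\le J(2e^5q/J)^q\le e^Le^{-q\lambda/2}\le e^{-4L}=\epsilon^2,$$
which proves (7).

**Step 3: the right inequality in (2).** Let $(z_1,\dots,z_m)$ equal $(1,\dots,1)$ with probability $\epsilon/(1+\epsilon)$, and let it equal $\zeta$ otherwise. Put $z_j=1$ for $j>m$. Every moment $Ez^n$ has the form $(\epsilon+\kappa_r)/(1+\epsilon)$, so $z$ is admissible by (7).

Define $a\in\mathcal A$ by
$$a_j=\frac1{m(1-\beta)}\quad(j\le m),\qquad a_j=-\frac\beta{m'(1-\beta)}\quad(j>m).$$
Then $P=0$ when the first $m$ coordinates equal $\zeta$, and $P=1$ otherwise. Hence $E|P|^2\le\epsilon$.

Since $J\beta^2/m'\le10\sqrt{q/J}\le34\delta$, there is an absolute constant $C$ with
$$J|a|^2=\frac{J/m+J\beta^2/m'}{(1-\beta)^2}\le\frac{(1-5\delta)^{-1}+34\delta}{(1-11\delta)^2}\le1+C\delta .$$
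Apply Proposition 1 to the matrices supplied by Lemma 1, and pass to the limit. This gives
$$\frac{Jk}{I^*(J,k)}\le Jk\sigma^2\epsilon+k\psi'(k)J|a|^2\le\Big(1+\frac1k\Big)\{1+(C+\sigma^2)\delta\},$$
because $Jk\epsilon=1/(Jk)\le\delta$. The right inequality in (2) follows with $c_2=C+\sigma^2$.

**Step 4: the equivalence.** If $\log k=o(J)$, then $\delta\to0$, and (2) gives $I^*(J,k)/(Jk)\to1$.

Otherwise, $\log k\ge\eta J$ along a subsequence, for some $\eta\in(0,c_0]$. The left side of (6) increases with $k$. We may therefore apply (6) with $k$ replaced by $e^{\eta J}/J\in[1,k]$. For this value, $\delta^2=\eta/\log(1/\eta)$ is a positive constant. Hence $I^*(J,k)/(Jk)$ stays bounded away from one along the subsequence. ∎

### A.5 Proof of Theorem 3

Mixtures of circles with rapidly varying radii were used by Oliveira Filho and Vallentin (2010) to bound the density of sets avoiding several distances. We use such a mixture as a spectral measure.

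With probability $2^{-l}$, let $\xi$ be uniform on the circle of radius $100^{-l}$, for $l\ge1$. Then $f_*(h)=Ee^{\mathrm i\xi\cdot h}$, and $f_*$ vanishes at infinity by dominated convergence. An exponential sum that vanishes on all these circles has zeros accumulating at the origin on every line through the origin. By analyticity it is identically zero. Hence $f_*$ is strictly positive definite.

**Positivity.** We use the standard bounds
$$\Omega(x)\ge-0.41,\qquad\Omega(x)\ge1-x^2/4,\qquad|\Omega(x)|\le x^{-1/2}.$$
Let $l_0\ge1$ be the first index with $100^{-l_0}|h|\le1$. In units of $2^{-l_0}$, the terms of $f_*(h)$ are bounded below as follows.

- The term $l_0$ is at least $0.75$.
- The later terms sum to at least $0.99$.
- The term $l_0-1$, if present, is at least $-0.82$.
- The earlier terms sum to at least $-\sum_{i\ge1}2^{i+1}10^{-i}=-0.5$.

Hence $f_*(h)\ge0.42\cdot2^{-l_0}>0$.

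**Part 1.** The polynomial
$$Q(\xi)=\prod_{l=1}^m(1-10^{4l}|\xi|^2)$$
vanishes on the first $m$ circles and lies in $(0,1)$ on the others. Thus $EQ^2<2^{-m}$.

Replace $|\xi|^2$ in $Q$ by $\varepsilon^{-2}(4-2\cos\varepsilon\xi_1-2\cos\varepsilon\xi_2)$. The result is a trigonometric polynomial $P$ with real coefficients, frequencies in $\varepsilon S_m$, and $P(0)=1$. As $\varepsilon\to0$, it converges to $Q$ uniformly on the support of $\xi$. By (4), $1/N(D)\le E|P|^2<2^{-m}$ for small $\varepsilon$.

**Part 2.** Put $u_i=1-\cos\xi_i$ for $i=1,2$. On the support of $\xi$ we have $0\le u_i\le10^{-4}$ and $\xi_i^2=A(u_i)$, where
$$A(u)=\arccos^2(1-u)=2\sum_{n\ge1}\frac{(2u)^n}{n^2\binom{2n}n},\qquad A(1)=\frac{\pi^2}4 .$$
So $Q$ is a power series in $(u_1,u_2)$. The absolute values of its coefficients sum to at most
$$\prod_{l=1}^m\left(1+10^{4l}\pi^2/2\right)\le6^m10^{2m(m+1)}.$$

Let $P$ be the truncation of this series at total degree $m^2$. It is a trigonometric polynomial with real coefficients, frequencies in $S_{m^2}$, and $P(0)=1$. On the support of $\xi$,
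$$|P-Q|\le6^m10^{2m(m+1)-4(m^2+1)}\le2^{-m/2}.$$
Minkowski's inequality gives $E|P|^2\le4\cdot2^{-m}$, and (4) yields $N(D)\ge2^{m-2}$. ∎
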